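\documentclass[a4paper]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Two-Stage Robust Selection with Few Item Types:
Continuous Budgets Are Harder than Discrete Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-stage robust optimization, discrete budgeted uncertainty is usually
harder to handle than continuous budgeted uncertainty. We show that this order
can be reversed when identical items are listed only once, with their
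multiplicity in binary. Under a discrete budget, two-stage multi-representative
selection is solvable in polynomial time for every fixed number of item types.
Under either of the two standard continuous budgets, it is NP-complete for three
item types, although one of these variants is polynomial when the items are
listed individually. The hardness is number-theoretic and needs two buckets:
with a single bucket, we obtain polynomial-time algorithms. Altogether, we
classify three selection problems under three budgeted uncertainty sets, both
for a fixed and for an arbitrary number of types.
\end{abstract}

\section{Introduction}

In the \emph{multi-representative selection problem}, a set of items is divided
into $m$ buckets, and exactly $p_j$ items are to be chosen from bucket
$j\in[m]=\{1,\dots,m\}$ at minimum total cost. The case $m=1$ is called
\emph{selection}, and the case $p_1=\dots=p_m=1$ is called \emph{representative
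selection}. Since sorting solves all three, they are standard test cases for the
complexity that is caused by uncertainty alone.

Under budgeted uncertainty \cite{BS03}, an adversary may raise the cost of each
item $e$ from $\lc_e$ to at most $\uc_e=\lc_e+d_e$, subject to a budget
$\Gamma$. We consider the \emph{discrete}, the \emph{continuous}, and the
\emph{alternative continuous} budgeted set:
\begin{align*}
U^{D}&=\{(\lc_e+d_e\delta_e)_e:\ \delta_e\in\{0,1\},\ \textstyle\sum_e\delta_e\le\Gamma\},\\
U^{C}&=\{(\lc_e+d_e\delta_e)_e:\ \delta_e\in[0,1],\ \textstyle\sum_e\delta_e\le\Gamma\},\\
U^{AC}&=\{(\lc_e+\delta_e)_e:\ \delta_e\in[0,d_e],\ \textstyle\sum_e\delta_e\le\Gamma\}.
\end{align*}
In the two-stage problem, we first buy a set $X$ of items at known costs $C_e$,
with at most $p_j$ items from bucket $j$. The adversary then picks a scenario
$c\in U$, and we complete $X$ to a feasible solution by a set $Y$ of further
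items. The problem is
\begin{equation}\tag{TwoStage}\label{eq:two}
\min_X\Big(\sum_{e\in X}C_e+\max_{c\in U}\min_Y\sum_{e\in Y}c_e\Big).
\end{equation}
As in \cite{GHW26}, we abbreviate two-stage representative selection, selection,
and multi-representative selection by 2RS, 2S, and 2MRS, and we append D, C, or
AC for the uncertainty set.

Polynomial-time algorithms for (2S-AC) and (2RS-AC) were given in \cite{CGKZ18}
and \cite{GKZ22}, and (2S-D) was shown to be NP-hard in \cite{GLW22}. Goerigk,
Henke, and Wulf \cite{GHW26} settled the other cases: (2RS-C) and (2MRS-AC) are
polynomial, while (2S-C) and (2RS-D) are NP-hard. Subsequent work treats
recoverable representative selection \cite{JKZ26} and general robust integer
programs \cite{PKGH26}. In the classification of \cite{GHW26}, the discrete
budget is never easier than a continuous one, and 2MRS is never harder than 2S.

All these results concern inputs that list the items one by one. If we buy many
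units of a good from a few suppliers, however, the natural input lists every
\emph{item type} $(C_i,\lc_i,d_i)$ of a bucket once, together with its number of
copies. The copies remain separate items whose costs deviate individually, so
only the encoding changes. Such high-multiplicity encodings are classical in
scheduling \cite{HS91} and bin packing \cite{GR20}. They cause no difficulty for
single-stage robust selection, where the method of \cite{BS03} needs only about
one nominal problem per distinct deviation. In contrast, the algorithm of
\cite{GHW26} for (2MRS-AC) tries a set of fractions with denominators up to the
bucket sizes as values of a dual variable, and this set is now exponentially
large. We therefore ask whether the complexity of two-stage selection is
governed by the number of items or by the number of item types. To our
knowledge, this question has not been studied.

Table~\ref{tab:overview} gives the answer for all nine problems. Our main
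finding is in its last row. \emph{For every fixed number of types, (2MRS-D) is
polynomial, whereas (2MRS-C) and (2MRS-AC) are NP-complete for three types in
two buckets.} Thus neither of the two patterns noted above persists. On the
positive side, we solve (2S-AC) in time polynomial in the number of types and
the logarithm of the number of items. The algorithms in \cite{CGKZ18,GHW26} are
polynomial in the number of items itself.

\begin{table}[ht]
\centering\small
\begin{tabular}{rlll}
\toprule
& Discrete (D) & Continuous (C) & Alt.\ Cont.\ (AC)\\
\midrule
\multicolumn{4}{l}{\emph{Arbitrary number of types}}\\
2RS & $\Sigma_2^p$-complete (Thm.~\ref{thm:sigma}) & P (Thm.~\ref{thm:rs}) & P (Thm.~\ref{thm:rs})\\
2S & NP-complete (\cite{GLW22}, Rem.~\ref{rem:np}) & NP-complete (\cite{GHW26}, Lem.~\ref{lem:lp}) & P (Thm.~\ref{thm:sac})\\
2MRS & $\Sigma_2^p$-complete (Thm.~\ref{thm:sigma}) & NP-complete (\cite{GHW26}, Lem.~\ref{lem:lp}) & NP-complete (Thm.~\ref{thm:hard})\\
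\midrule
\multicolumn{4}{l}{\emph{At most $k$ types, for any fixed $k\ge3$}}\\
2RS & P (Thm.~\ref{thm:disc}) & P (Thm.~\ref{thm:rs}) & P (Thm.~\ref{thm:rs})\\
2S & P (Thm.~\ref{thm:disc}) & P (Thm.~\ref{thm:sc}) & P (Thm.~\ref{thm:sac})\\
2MRS & P (Thm.~\ref{thm:disc}) & NP-complete (Thm.~\ref{thm:hard}) & NP-complete (Thm.~\ref{thm:hard})\\
\bottomrule
\end{tabular}
\caption{Two-stage selection problems with multiplicities in binary.
Completeness refers to deciding whether the optimal value is at most a given
number.}
\label{tab:overview}
\end{table}

In Section~\ref{sec:reform}, we rewrite the problem in terms of types and state
the results on integer programming that we use. Section~\ref{sec:hard} contains
the hardness proof for three types. Algorithms for continuous budgets follow in
Section~\ref{sec:cont}, discrete budgets are treated in Section~\ref{sec:disc},
and Section~\ref{sec:concl} lists open questions.

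\section{Reformulation in Terms of Item Types}\label{sec:reform}

From now on, an instance consists of $k$ types, a partition
$[k]=T_1\cup\dots\cup T_m$ into buckets, positive integers $n_i$ and
$p_j\le\sum_{i\in T_j}n_i$, and nonnegative rationals $C_i,\lc_i,d_i,\Gamma$.
Type $i$ has $n_i$ copies, and all numbers are encoded in binary. Up to
symmetry, a first-stage solution is an integer point $x$ of
\[
P_0=\Big\{x\in\R^k:\ 0\le x_i\le n_i\ \forall i\in[k],\
\sum_{i\in T_j}x_i\le p_j\ \forall j\in[m]\Big\}.
\]
We write $\val(x)$ for its objective value in \eqref{eq:two}. It leaves
$r_i=n_i-x_i$ copies of type $i$, and a demand of $q_j=p_j-\sum_{i\in T_j}x_i$
in bucket $j$. Both quantities are affine functions of $x$.

The two continuous sets can be treated together. For $U^{AC}$, let $w_i=1$. For
$U^C$, let $w_i=d_i$ if $d_i>0$, and $w_i=1$ otherwise. With $t^+=\max\{t,0\}$,
define
\[
G(x,y,\pi)=\Gamma\pi+\sum_{i=1}^k\Big(C_ix_i+\lc_iy_i
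+d_i\big(y_i-\pi r_i/w_i\big)^+\Big).
\]

\begin{lemma}\label{lem:lp}
For $U^C$ and $U^{AC}$, every first-stage solution $x$ satisfies
\begin{equation}\label{eq:lp}
\val(x)=\min\Big\{G(x,y,\pi):\ \pi\ge0,\ 0\le y\le r,\
\sum_{i\in T_j}y_i=q_j\ \forall j\in[m]\Big\}.
\end{equation}
In particular, the decision versions of (2MRS-C) and (2MRS-AC) are in NP.
\end{lemma}

\begin{proof}
Treat every remaining copy as an individual item $e$. The second stage may be
relaxed to $y_e\in[0,1]$, since its feasible set is an integral polytope. By the
minimax theorem, we can then exchange the adversary and the second stage.
Dualizing the budget constraint with a multiplier $\pi\ge0$, as in
\cite[Section~2]{GHW26}, shows that the worst-case second-stage cost is the
minimum of $\Gamma\pi+\sum_e(\lc_ey_e+d_e(y_e-\pi/w_e)^+)$. This function is
convex and symmetric in the copies of each type. Hence all $r_i$ copies of type
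$i$ may be given a common value $y_i/r_i$, which yields \eqref{eq:lp}. For given
$x$, this is a linear program of polynomial size.
\end{proof}

Once $x$ is a variable, $G$ contains the products $\pi r_i$, so the aggregated
problem is not a mixed-integer linear program. Our algorithms rely on the
polynomial-time solvability of the following three problems with rational data,
for every fixed $h$.
\begin{itemize}
\item[(L)] Solve a mixed-integer linear program with at most $h$ integer
variables \cite{Len83}.
\item[(Q)] Minimize a quadratic polynomial, not necessarily convex, over the
integer points of a polytope in $\R^h$. This is due to Del Pia and Weismantel
\cite{DW14} for $h=2$, and to a recent preprint of Ari and Hildebrand
\cite{AH26} in general. We need $h>2$ only in Theorem~\ref{thm:sc}.
\item[(K)] Given polytopes $P\subseteq\R^{h_1}$ and $Q\subseteq\R^{h_1+h_2}$
with $h_1+h_2\le h$, decide whether for every $x\in P\cap\Z^{h_1}$ there is a
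$z\in\Z^{h_2}$ with $(x,z)\in Q$. This is due to Kannan \cite{Kan90}; see also
\cite{ES08}.
\end{itemize}
We apply (Q) in the following form.

\begin{lemma}\label{lem:ratio}
Let $h$ be fixed. Given a rational polytope $P\subseteq\R^h$ and rational affine
functions $\ell_0,\dots,\ell_3$ with $\ell_3>0$ on $P$, we can minimize
$\ell_0+\ell_1\ell_2/\ell_3$ over $P\cap\Z^h$ in polynomial time.
\end{lemma}

\begin{proof}
A point has value at most $K$ if and only if
$(\ell_0-K)\ell_3+\ell_1\ell_2\le0$. By (Q), we can find such an integer point
if there is one. The values at integer points of $P$ are fractions whose
numerators and denominators are bounded by $2^L$, for some $L$ polynomial in the
input size. Distinct values thus differ by at least $2^{-2L}$, and a binary
search over $K$ finds a minimizer.
\end{proof}

\section{Multi-Representative Selection with Continuous Budgeted Sets}
\label{sec:hard}

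This section is devoted to our main hardness result.

\begin{theorem}\label{thm:hard}
The problems (2MRS-C) and (2MRS-AC) are NP-complete, even for three item types
with equal deviations in two buckets. For (2MRS-C), this holds with $\Gamma=1$.
\end{theorem}

We reduce from the quadratic congruence problem, which Manders and Adleman
\cite{MA78} proved to be NP-complete: given positive integers $a,M,S$, is there
an $s\in[S]$ with $s^2\equiv a\pmod M$? We may assume $M\ge2$ and $a,S\le M$.
This problem is the usual source of hardness for nonlinear integer programs in
fixed dimension, where one minimizes $(s^2-a-Mt)^2$; see \cite{DHKW06}.

In our setting, the objective function cannot be chosen so freely, and we use
the budget that the two buckets share. The adversary's return in a bucket is
proportional to the fraction of its remaining items that we still have to buy.
In our instance, this fraction is $1/(1+N/u)$ in the first bucket and $1/b$ in
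the second, where $N$ is given and the integers $u$ and $b$ are chosen in the
first stage. We tune the costs so that the objective value is almost constant
along the curve $b=1+N/u$, on which the two fractions agree, and grows away from
it. The task is then to make $N/u$ almost integral. A suitable choice of $N$
turns this into the given congruence.

Define the integers $H=20M^3$ and $N=(H^3-aH)/M-M^2$, and let
\[
\beta(u)=1+\frac Nu,\qquad B=\beta(H),\qquad \Delta=B^3,\qquad
\gamma=\frac{N^2}{H^3},\qquad R=\lceil\beta(H-S)\rceil.
\]
We will use the estimates
\begin{equation}\label{eq:est}
8H^2\le N\le H^3/M,\qquad B>8H,\qquad B^2>8N,\qquad R\le 5B/4.
\end{equation}
The first holds since $H^3/M\ge80H^2$. The next two follow from it and $B>N/H$.
The last one follows from $\beta(H-S)\le BH/(H-S)\le 80B/79$.

The three types are given in Table~\ref{tab:instance}. We set $p_1=H-1$ and
$p_2=R$, and we choose $\Gamma=1$ for $U^C$ and $\Gamma=\Delta$ for $U^{AC}$.
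Both choices give the same uncertainty set, in which the adversary freely
distributes a total cost increase of at most $\Delta$. All numbers can be
computed in polynomial time.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
bucket & type $i$ & $n_i$ & $C_i$ & $\lc_i$ & $d_i$\\
\midrule
1 & 1 & $N+H-1$ & $\gamma$ & $0$ & $\Delta$\\
2 & 2 & $R$ & $3B-1$ & $0$ & $\Delta$\\
2 & 3 & $R$ & $3B$ & $\Delta$ & $\Delta$\\
\bottomrule
\end{tabular}
\caption{The item types in the proof of Theorem~\ref{thm:hard}.}
\label{tab:instance}
\end{table}

We describe a first-stage solution $x$ by
\[
u=H-1-x_1,\qquad b=R-x_2,\qquad q=R-x_2-x_3.
\]
This is a bijection onto the integer triples with $0\le u\le H-1$ and
$0\le q\le b\le R$. In the second stage, we must buy $u$ of the $N+u$ remaining
items of the first bucket, and $q$ items of the second bucket. The latter can be
taken from the $b$ remaining copies of type 2, which never cost more than a copy
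of type 3. If a total increase of $t$ is distributed over $b$ items, then the
$q$ cheapest of them receive at most $tq/b$, with equality for the uniform
distribution. The same argument applies to the first bucket. The worst-case
second-stage cost is therefore $\Delta\max\{u/(N+u),q/b\}$, where $0/0=0$.

The first-stage cost is $\gamma(H-1-u)+(3B-1)(R-b)+3B(b-q)$. With the constant
$K_0=\gamma(H-1)+(3B-1)R-1$, we obtain $\val(x)=K_0+E(u,b,q)$, where
\begin{equation}\label{eq:E}
E(u,b,q)=b+1-3Bq-\gamma u+\Delta\max\Big\{\frac{u}{N+u},\frac qb\Big\}.
\end{equation}
We will show that $E\le1/(2M)$ can be achieved exactly for yes-instances.

\begin{example}
Let $a=4$, $M=5$, and $S=4$, so that $H=2500$ and $N=3\,124\,997\,975$. For
$u=H-s$, $b=\lceil\beta(u)\rceil$, and $q=1$, we get the following rounded
values.
\begin{center}
\begin{tabular}{crrrr}
\toprule
$s$ & 1 & 2 & 3 & 4\\
\midrule
$\beta(u)$ & 1\,250\,500.390 & 1\,251\,000.990 & 1\,251\,501.991 & 1\,252\,003.394\\
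$E(u,b,1)$ & 0.610 & 0.011 & 0.011 & 0.611\\
\bottomrule
\end{tabular}
\end{center}
The threshold $1/(2M)=0.1$ is met for $s=2$ and $s=3$, the square roots of $4$
modulo $5$.
\end{example}

The first lemma describes the objective function for $q=1$. For $u\in[H-1]$, let
\[
\eta(u)=\frac{\gamma\,(H-u)^3}{u\,(N+u)}>0.
\]

\begin{lemma}\label{lem:curve}
For all $u\in[H-1]$ and $b\in[R]$, we have
$E(u,b,1)\ge|b-\beta(u)|+\eta(u)$. Equality holds if $b\ge\beta(u)$.
\end{lemma}

\begin{proof}
Write $\beta=\beta(u)$. From $u=N/(\beta-1)$ and $B-1=N/H$, we get
$\gamma u=(B-1)^3/(\beta-1)$. Hence
\[
\beta+1-3B-\gamma u+\frac{\Delta}{\beta}
=\beta+1-3B-\frac{(B-1)^3}{\beta-1}+\frac{B^3}{\beta}
=\frac{(\beta-B)^3}{\beta(\beta-1)}=\eta(u).
\]
The second equality is checked by multiplying with $\beta(\beta-1)$. The third
uses $\beta-B=N(H-u)/(uH)$ and $\beta(\beta-1)=N(N+u)/u^2$. Since
$u/(N+u)=1/\beta$, equation \eqref{eq:E} becomes
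\[
E(u,b,1)=\eta(u)+b-\beta+\Delta\Big(\frac1b-\frac1\beta\Big)^+.
\]
This proves the claim for $b\ge\beta$. For $b<\beta$, the last term equals
$\Delta(\beta-b)/(b\beta)$. It is at least $2(\beta-b)$, because
\eqref{eq:est} gives $2b\beta\le2R(N+1)\le5BN<\Delta$.
\end{proof}

The second lemma shows that the fractional part of $\beta$ encodes the
congruence.

\begin{lemma}\label{lem:digits}
For every $s\in[S]$, there are an integer $t_s$ and a number $\varepsilon_s$
with
\[
\beta(H-s)=t_s+\frac{s^2-a}{M}-\varepsilon_s
\qquad\text{and}\qquad 0<\varepsilon_s\le\frac1{5M}.
\]
Moreover, $\eta(H-s)\le1/(10M)$.
\end{lemma}

\begin{proof}
By the definition of $N$,
\[
MN=(H-s)(H^2+Hs+s^2-a)+s(s^2-a)-M^3.
\]
Dividing by $M(H-s)$ gives the claimed equation with
\[
t_s=1+\frac{H^2+Hs}{M}\qquad\text{and}\qquad
\varepsilon_s=\frac{M^3-s(s^2-a)}{M(H-s)}.
\]
Here $t_s$ is an integer because $M$ divides $H$. Since $a,s\in[M]$, we have
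$|s(s^2-a)|<M^3$ and $H-s\ge H/2$. Thus $0<\varepsilon_s\le4M^2/H=1/(5M)$.
Finally, $\gamma/N=N/H^3\le1/M$ implies
$\eta(H-s)\le s^3/(M(H-s))\le2M^2/H=1/(10M)$.
\end{proof}

It remains to exclude all solutions that do not have the intended form.

\begin{lemma}\label{lem:other}
If a first-stage solution satisfies $E(u,b,q)<1$, then $q=1$ and $u=H-s$ for
some $s\in[S]$.
\end{lemma}

\begin{proof}
Note that $N+H=BH$ and $\gamma H=(B-1)^2<B^2$. By \eqref{eq:est}, we also have
$\Delta/R\ge4B^2/5$ and $B>1000$. We show that $E\ge1$ in each of the following
cases.
\begin{itemize}
\item If $q=0$, then $E\ge1+u\,(\Delta/(N+H)-\gamma)=1+u\,(B^2/H-\gamma)\ge1$.
\item If $q\ge2$, then
$E\ge q\,(\Delta/R-3B)-\gamma H\ge2\,(4B^2/5-3B)-B^2>1$.
\item If $q=1$ and $u=0$, then $E\ge\Delta/R-3B>1$.
\item If $q=1$ and $1\le u<H-S$, then
$\beta(u)\ge\beta(H-S)+N/H^2\ge R+7$. As $b\le R$, Lemma~\ref{lem:curve} gives
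$E\ge7$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Membership in NP was shown in Lemma~\ref{lem:lp}. We claim that the optimal
value of our instance is at most $K_0+1/(2M)$ if and only if the congruence has
a solution in $[S]$.

Let $s$ be such a solution, and set $u=H-s$. By Lemma~\ref{lem:digits}, the
number $b=\beta(u)+\varepsilon_s$ is an integer. Thus
$b=\lceil\beta(u)\rceil$, and $b\le R$ because $\beta$ is decreasing.
Lemmas~\ref{lem:curve} and~\ref{lem:digits} give
$E(u,b,1)=\varepsilon_s+\eta(u)\le3/(10M)$.

Conversely, let $E(u,b,q)\le1/(2M)$. By Lemma~\ref{lem:other}, we have $q=1$ and
$u=H-s$ with $s\in[S]$. Lemma~\ref{lem:curve} gives $|b-\beta(u)|\le1/(2M)$. By
Lemma~\ref{lem:digits}, the distance between $(s^2-a)/M$ and the integer $b-t_s$
is at most $1/(2M)+1/(5M)<1/M$. Hence $M$ divides $s^2-a$.
\end{proof}

The formulations in \cite{GHW26} have one binary variable per item. It would be
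natural to remove their symmetry by using one integer variable per type. By (L)
and Theorem~\ref{thm:hard}, this cannot be done within mixed-integer linear
programming.

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm transforms every
instance of (2MRS-AC) with three types into a mixed-integer linear program that
has the same optimal value and a bounded number of integer variables. The same
holds for (2MRS-C).
\end{corollary}

\begin{remark}
Theorem~\ref{thm:hard} concerns exact optimization. For fixed $k$, both problems
have a fully polynomial approximation scheme. Indeed, \eqref{eq:lp} has an
optimal solution of polynomial size, so we may assume that $\pi=0$ or
$2^{-L}\le\pi\le2^L$ for a polynomially bounded $L$. Rounding a positive $\pi$
up to a power of $1+\varepsilon$ increases $G$ by a factor of at most
$1+\varepsilon$. For each resulting value of $\pi$, we can minimize $G$ by (L).
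\end{remark}

\section{Selection and Representative Selection with Continuous Budgeted Sets}
\label{sec:cont}

The reduction above compares two fractions, one from each bucket. We now show
that for $m=1$, a single fraction determines $\pi$. We write $p=p_1$, $q=q_1$,
and $W=\{0,w_1,\dots,w_k\}$. The next lemma is a version for item types of the
breakpoint structure used in \cite{CGKZ18,GHW26}.

\begin{lemma}\label{lem:structure}
Let $m=1$. For every first-stage solution $x$, problem \eqref{eq:lp} has an
optimal solution $(y,\pi)$ that satisfies one of the following conditions:
\begin{itemize}
\item[(a)] $\pi\in W$.
\item[(b)] There is a partition $[k]=I_0\cup I_1\cup F$ with
$\sum_{i\in F}r_i\ge1$ such that $y_i=0$ for $i\in I_0$, $y_i=r_i$ for
$i\in I_1$, and both $y_i=\pi r_i/w_i$ and $\pi<w_i$ for $i\in F$.
\end{itemize}
\end{lemma}

\begin{proof}
Take an optimal solution with smallest $\pi$, and assume that $\pi\notin W$. Let
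$F'=\{i:0<y_i<r_i\}$ and $F=\{i\in F':y_i=\pi r_i/w_i\}$. If
$F=F'\ne\emptyset$, then (b) holds.

Otherwise, add $\varepsilon$ to $\pi$, and add $\varepsilon r_i/w_i$ to $y_i$
for all $i\in F$. If $F\neq\emptyset$, restore the equation $\sum_iy_i=q$ by
changing one $y_i$ with $i\in F'\setminus F$. The result is feasible for small
$|\varepsilon|$. Since $\pi\notin W$, every $i\notin F$ with $r_i>0$ satisfies
$y_i\ne\pi r_i/w_i$. Hence $G$ is affine in $\varepsilon$ near $0$, and by
optimality it is constant there. Taking $\varepsilon<0$ contradicts the choice
of $\pi$.
\end{proof}

\begin{theorem}\label{thm:sc}
For every fixed number of types, (2S-C) can be solved in polynomial time.
\end{theorem}

\begin{proof}
For each $\pi\in W$, we minimize $G$ over $x$ and $y$ by (L). For case (b) of
Lemma~\ref{lem:structure}, we enumerate the partition and two consecutive
elements $\pi^-<\pi^+$ of $W$ with $\pi^+\le w_i$ for all $i\in F$. The equation
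$\sum_iy_i=q$ then reads
\[
\pi=\pi(x):=\frac{q-\sum_{i\in I_1}r_i}{\sum_{i\in F}r_i/w_i}.
\]
The conditions $x\in P_0$, $\sum_{i\in F}r_i\ge1$, and
$\pi^-\le\pi(x)\le\pi^+$ define a polytope. Each of its integer points yields a
feasible triple $(x,y,\pi)$. The positive parts in $G$ vanish for
$i\in I_0\cup F$. For $i\in I_1$, they equal $r_i(1-\pi/w_i)$ if $w_i\ge\pi^+$,
and $0$ otherwise. Thus $G=\ell_0(x)+\ell_1(x)\pi(x)$ for affine functions
$\ell_0$ and $\ell_1$, and Lemma~\ref{lem:ratio} applies. By
Lemma~\ref{lem:structure}, the best solution found is optimal.
\end{proof}

For $U^{AC}$, all $w_i$ are equal. This allows us to reduce the problem to two
integer variables, however many types there are.

\begin{theorem}\label{thm:sac}
The problem (2S-AC) can be solved in polynomial time for an arbitrary number of
types.
\end{theorem}

\begin{proof}
For $\pi\in[0,1]$, define
\[
g_{i0}(\pi)=0,\qquad g_{i1}(\pi)=\pi\lc_i,\qquad
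g_{i2}(\pi)=\min\{C_i,\ \lc_i+(1-\pi)d_i\}.
\]
If $\pi\in W=\{0,1\}$, then $G$ is affine in $(x,y)$ on the feasible set, and it
is minimized by taking the $p$ cheapest copies with respect to $g_{i2}(\pi)$.

To handle case (b), we distribute the copies among three classes $0,1,2$. A
\emph{configuration} consists of a number $\pi\in[0,1]$ and nonnegative integers
$z_{is}$, for $i\in[k]$ and $s\in\{0,1,2\}$, such that $\sum_sz_{is}=n_i$ for
all $i$, and such that $a=\sum_iz_{i2}$ and $b=\sum_iz_{i1}$ satisfy $b\ge1$ and
$a+\pi b=p$. Its cost is $\Gamma\pi+\sum_{i,s}g_{is}(\pi)z_{is}$.

A configuration yields a solution of the same cost in the itemwise formulation
from the proof of Lemma~\ref{lem:lp}. Copies in class $0$ get $y_e=0$, and
copies in class $1$ get $y_e=\pi$. Copies in class $2$ are bought in the first
stage or get $y_e=1$, whichever is cheaper. Conversely, a solution as in
Lemma~\ref{lem:structure}(b) yields a configuration of no greater cost. So it
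suffices to find a cheapest configuration.

For classes $s<t$, let $\prec_{st}$ order the types by increasing
$g_{is}(\pi)-g_{it}(\pi)$, with ties broken by increasing index. Each $g_{is}$
is piecewise linear with at most one breakpoint. We can therefore split $[0,1]$
into $O(k^2)$ pieces, which are points or open intervals, such that on each
piece all $g_{is}$ are affine and all three orders are constant.

Consider a cheapest configuration that maximizes $\sum_{i,s}i\cdot s\cdot z_{is}$
among the cheapest ones. For $s<t$, there are no types $i\prec_{st}i'$ with
$z_{it}>0$ and $z_{i's}>0$. Indeed, exchanging the classes of two such copies
would either lower the cost, or preserve the cost and raise the sum by
$(i'-i)(t-s)>0$. Let $\tau_{st}$ be the first type in the order $\prec_{st}$
that has a copy in class $t$, or the last type if there is none. Then
\[
z_{it}=0\ \text{ if } i\prec_{st}\tau_{st},\qquad
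z_{is}=0\ \text{ if } \tau_{st}\prec_{st}i.
\]
For a type outside $\{\tau_{01},\tau_{02},\tau_{12}\}$, these rules exclude one
out of every two classes. Hence the piece and the three types $\tau_{st}$
determine a single class that contains all its copies.

For fixed $a$, $b$, and $\pi$, distributing the copies of the at most three
other types is a transportation problem. Its supplies are the numbers $n_i$, and
its three demands are affine functions of $(a,b)$ with integer coefficients. We
may assume that our configuration uses a basic solution of this problem. There
are $O(1)$ bases. By total unimodularity, each basis expresses all of $z$ as an
affine function $z(a,b)$ with integer coefficients.

The algorithm enumerates the $O(k^5)$ choices of a piece, three types, and a
basis, and discards those for which the rules exclude all classes of some type.
For each remaining choice, consider the polygon of all $(a,b)$ such that
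$b\ge1$, $z(a,b)\ge0$, and $\pi=(p-a)/b$ lies in the closure of the piece. Every
integer point of this polygon gives a configuration. Its cost has the form
$\ell_0(a,b)+\ell_1(a,b)\,(p-a)/b$ with affine $\ell_0$ and $\ell_1$. We
minimize it by Lemma~\ref{lem:ratio} with $h=2$. By the above, one of the
choices yields a cheapest configuration.
\end{proof}

\begin{remark}\label{rem:two}
For (2MRS-AC), the number three in Theorem~\ref{thm:hard} is best possible
unless $\mathrm{P}=\mathrm{NP}$. By Theorem~\ref{thm:sac}, it suffices to
consider two buckets with one type each. Then $y_j=q_j=r_j-N_j$ with
$N_j=n_j-p_j$, and \eqref{eq:lp} is minimized at $\pi=0$ or at some
$\pi=q_j/r_j$ with $r_j\ge1$. The case $\pi=0$ is solved by (L). If, say,
$\pi=q_1/r_1$, then $y_2-\pi r_2=(N_1r_2-N_2r_1)/r_1$. Hence
Lemma~\ref{lem:ratio} applies on either side of the line $N_1r_2=N_2r_1$.
\end{remark}

For representative selection, the number of remaining copies in a bucket with
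positive demand does not depend on $x$. The argument of
\cite[Section~3]{GHW26} therefore carries over.

\begin{theorem}\label{thm:rs}
The problems (2RS-C) and (2RS-AC) can be solved in polynomial time for an
arbitrary number of types.
\end{theorem}

\begin{proof}
For fixed $\pi$, the buckets are independent. Bucket $j$ contributes the smaller
of $\min_{i\in T_j}C_i$ and
\[
f_j(\pi)=\min\Big\{\sum_{i\in T_j}\big(\lc_iy_i+d_i(y_i-\pi n_i/w_i)^+\big):\
y\ge0,\ \sum_{i\in T_j}y_i=1\Big\}.
\]
Here type $i$ offers an amount of $\pi n_i/w_i$ at price $\lc_i$ and any further
amount at price $\uc_i$, and one unit is bought greedily. Thus every breakpoint
of $f_j$ has the form $(\sum_{i\in J}n_i/w_i)^{-1}$, where $J$ is a nonempty
prefix of $T_j$ sorted by $\lc_i$. For every fixed $x$, the minimum in
\eqref{eq:lp} is therefore attained at $\pi=0$ or at one of these at most $k$
values. We try all of them.
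\end{proof}

\section{Selection Problems with Discrete Budgeted Sets}\label{sec:disc}

Under $U^D$, the adversary decides how many remaining copies of each type to
attack, so it picks a vector from
\[
Z(x)=\Big\{z\in\Z^k:\ 0\le z\le r,\ \sum_{i=1}^kz_i\le\Gamma\Big\}.
\]
No products of variables arise. This alone does not give an algorithm, because
integer programs with three alternating quantifiers are NP-hard in fixed
dimension \cite{NP20}. We remove the innermost quantifier by the standard
dualization of the second stage; compare \cite{CGKZ18}. Let
$\mathcal A=\prod_{j=1}^m\{\lc_i,\uc_i:i\in T_j\}$, and note that
$|\mathcal A|\le\prod_j2|T_j|\le2^k$. For $\alpha\in\mathcal A$, define the
affine function
\[
\ell_\alpha(x,z)=\sum_{i=1}^kC_ix_i+\sum_{j=1}^m\Big(q_j\alpha_j
-\sum_{i\in T_j}\big((r_i-z_i)(\alpha_j-\lc_i)^++z_i(\alpha_j-\uc_i)^+\big)\Big).
\]

\begin{lemma}\label{lem:disc}
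For $U^D$, we have
$\val(x)=\max\{\ell_\alpha(x,z):\alpha\in\mathcal A,\ z\in Z(x)\}$.
\end{lemma}

\begin{proof}
The sum of the $q$ smallest entries of a list $(c_e)_e$ is at least
$q\lambda-\sum_e(\lambda-c_e)^+$ for every $\lambda\in\R$. Equality holds if
$\lambda$ is the $q$-th smallest entry or, for $q=0$, if $\lambda$ is at most
every entry. We apply this to the remaining items of each bucket. A suitable
$\lambda$ always lies in $\{\lc_i,\uc_i:i\in T_j\}$.
\end{proof}

\begin{theorem}\label{thm:disc}
For every fixed number of types, (2MRS-D) can be solved in polynomial time.
\end{theorem}

\begin{proof}
Scale all costs to integers. Let $P\subseteq P_0$ be a polytope and let $K$ be
an integer. By Lemma~\ref{lem:disc}, all integer points of $P$ have a value
greater than $K$ if and only if for every $x\in P\cap\Z^k$ there are $z\in Z(x)$
and $\sigma\in\{0,1\}^{\mathcal A}$ with
\[
\sum_{\alpha\in\mathcal A}\sigma_\alpha=1\qquad\text{and}\qquad
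\ell_\alpha(x,z)\ge K+1-L(1-\sigma_\alpha)\quad\forall\alpha\in\mathcal A.
\]
Here $L$ is a number of polynomial size that bounds all $K+1-\ell_\alpha(x,z)$
from above for $0\le x_i,z_i\le n_i$. All constraints are linear in
$(x,z,\sigma)$, and there are at most $2k+2^k$ variables. So (K) decides this
statement in polynomial time. A binary search over $K$ with $P=P_0$ gives the
optimal value. Bisecting the ranges of $x_1,\dots,x_k$ in turn gives an optimal
solution.
\end{proof}

\begin{remark}\label{rem:np}
For an arbitrary number of types, Lemma~\ref{lem:disc} places (2MRS-D) in
$\Sigma_2^p$. If $m=1$, then $|\mathcal A|\le2k$, and each
$\ell_\alpha(x,\cdot)$ can be maximized over $Z(x)$ greedily. Hence (2S-D) is in
NP, and it is NP-complete by \cite{GLW22}.
\end{remark}

With many buckets, the multiplicities let the adversary face a subset sum
problem. This lifts (2RS-D), which is NP-complete in the usual encoding
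\cite{GHW26}, to the second level of the polynomial hierarchy.

\begin{theorem}\label{thm:sigma}
For an arbitrary number of types, (2RS-D) and (2MRS-D) are
$\Sigma_2^p$-complete.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:np}, it suffices to show that (2RS-D) is hard. Gr\"une and
Wulf \cite{GW25} proved that the following interdiction version of subset sum is
$\Sigma_2^p$-complete. Given positive integers $a_1,\dots,a_h,A$, a set
$J\subseteq[h]$, and an integer $t\ge0$, is there a set $X\subseteq J$ with
$|X|\le t$ that meets every $I\subseteq[h]$ with $\sum_{i\in I}a_i=A$? After
doubling, we may assume that $A$ and all $a_i$ are even. We add the odd number
$a_0=A-1$, which belongs to no subset of sum $A$.

For each $i\in\{0,\dots,h\}$, create a bucket with a single type, where
$n_i=a_i$, $\lc_i=0$, and $d_i=(t+1)a_i$. Set $C_i=1$ for $i\in J$ and
$C_i=(t+1)A$ otherwise, and let $\Gamma=A$. We ask for a solution of value at
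most $(t+1)A-1$.

Such a solution serves only a set $X\subseteq J$ of buckets in the first stage.
In any other bucket $i$, the adversary gains $(t+1)a_i$ by attacking all $a_i$
copies, and nothing by attacking fewer. Its total gain is $(t+1)A$ if some
subset of sum $A$ avoids $X$. Otherwise, it is $(t+1)(A-1)$, which is attained
by bucket $0$. As the first stage costs $|X|$, the value is at most $(t+1)A-1$
if and only if $|X|\le t$ and $X$ meets all subsets of sum $A$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have classified nine two-stage selection problems when identical items are
given by their multiplicities. A discrete adversary only chooses how many copies
to attack. The problem then stays linear, and it is tractable for a fixed number
of types. A continuous adversary spreads its budget over the copies that remain,
which divides the budget by a first-stage variable. One such quotient can be
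handled by integer quadratic programming, while two of them suffice to encode
quadratic congruences.

For (2MRS-AC), hardness begins at exactly three types. For (2MRS-C), we have not
settled the case of two buckets with one type each: if the deviations differ,
the line in Remark~\ref{rem:two} becomes a hyperbola. It is also open whether
the algorithms of Theorems~\ref{thm:sc} and~\ref{thm:disc} can be made
fixed-parameter tractable in the number of types, and whether the reversal
between discrete and continuous budgets occurs for recoverable problems as well.

\begin{thebibliography}{DHKW06}\small

\bibitem[AH26]{AH26} C.~Ari and R.~Hildebrand. Bounded integer quadratic
programming through parallelepiped covers and discrete convic optimization.
arXiv:2609.17889, 2026.

\bibitem[BS03]{BS03} D.~Bertsimas and M.~Sim. Robust discrete optimization and
network flows. \emph{Mathematical Programming} 98, 2003.

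\bibitem[CGKZ18]{CGKZ18} A.~Chassein, M.~Goerigk, A.~Kasperski, and
P.~Zieli\'nski. On recoverable and two-stage robust selection problems with
budgeted uncertainty. \emph{European Journal of Operational Research} 265, 2018.

\bibitem[DHKW06]{DHKW06} J.~A. De~Loera, R.~Hemmecke, M.~K\"oppe, and
R.~Weismantel. Integer polynomial optimization in fixed dimension.
\emph{Mathematics of Operations Research} 31, 2006.

\bibitem[DW14]{DW14} A.~Del~Pia and R.~Weismantel. Integer quadratic programming
in the plane. \emph{Proceedings of SODA}, 2014.

\bibitem[ES08]{ES08} F.~Eisenbrand and G.~Shmonin. Parametric integer
programming in fixed dimension. \emph{Mathematics of Operations Research} 33,
2008.

\bibitem[GHW26]{GHW26} M.~Goerigk, D.~Henke, and L.~Wulf. The complexity
landscape of two-stage robust selection problems with budgeted uncertainty.
arXiv:2602.16465, 2026.

\bibitem[GKZ22]{GKZ22} M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski. Robust
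two-stage combinatorial optimization problems under convex second-stage cost
uncertainty. \emph{Journal of Combinatorial Optimization} 43, 2022.

\bibitem[GLW22]{GLW22} M.~Goerigk, S.~Lendl, and L.~Wulf. Two-stage robust
optimization problems with two-stage uncertainty. \emph{European Journal of
Operational Research} 302, 2022.

\bibitem[GR20]{GR20} M.~X. Goemans and T.~Rothvoss. Polynomiality for bin
packing with a constant number of item types. \emph{Journal of the ACM} 67,
2020.

\bibitem[GW25]{GW25} C.~Gr\"une and L.~Wulf. Completeness in the polynomial
hierarchy for many natural problems in bilevel and robust optimization.
\emph{Proceedings of IPCO}, 2025. Full version: arXiv:2311.10540.

\bibitem[HS91]{HS91} D.~S. Hochbaum and R.~Shamir. Strongly polynomial
algorithms for the high multiplicity scheduling problem. \emph{Operations
Research} 39, 1991.

\bibitem[JKZ26]{JKZ26} M.~Jackiewicz, A.~Kasperski, and P.~Zieli\'nski.
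Recoverable robust representatives selection problem under interval continuous
budgeted uncertainty. arXiv:2608.15836, 2026.

\bibitem[Kan90]{Kan90} R.~Kannan. Test sets for integer programs,
$\forall\exists$ sentences. In \emph{Polyhedral Combinatorics}, DIMACS Series~1,
AMS, 1990.

\bibitem[Len83]{Len83} H.~W. Lenstra, Jr. Integer programming with a fixed
number of variables. \emph{Mathematics of Operations Research} 8, 1983.

\bibitem[MA78]{MA78} K.~L. Manders and L.~Adleman. NP-complete decision problems
for binary quadratics. \emph{Journal of Computer and System Sciences} 16, 1978.

\bibitem[NP20]{NP20} D.~Nguyen and I.~Pak. The computational complexity of
integer programming with alternations. \emph{Mathematics of Operations Research}
45, 2020.

\bibitem[PKGH26]{PKGH26} M.~Poss, J.~Kurtz, M.~Goerigk, and D.~Henke. The
complexity landscape of robust (integer) linear programming. arXiv:2608.21574,
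2026.

\end{thebibliography}

\end{document}
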